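\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{\mathrm d}
\newcommand{\ok}{{\overline\kappa}}
\newcommand{\uk}{{\underline\kappa}}
\newcommand{\uX}{\underline X}
\newcommand{\uQ}{\underline Q}
\newcommand{\uG}{\underline G}
\newcommand{\utX}{\underline{\tilde X}}
\newcommand{\utG}{\underline{\tilde G}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The minimum workload of a stationary L\'evy-driven queue:\\ an elementary derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider a stationary queue fed by a L\'evy process that drifts to $-\infty$ and may jump in both directions. Ivanovs and Mandjes deduced the transform of its minimum workload over an independent exponential time from the Wiener--Hopf factorization. We give a self-contained proof, which needs only the strong Markov property at a first passage time and a first-order differential equation. The equation comes from running an initially empty queue for two exponential periods instead of one. The same device yields their joint transforms for the ongoing and the finished busy period.
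\end{abstract}

\section{Introduction}
Let $X_t$, $t\ge0$, be a L\'evy process with $X_0=0$ and running minimum $\uX_t:=\inf_{s\le t}X_s$. For an initial workload $Q_0\ge0$ independent of $X$, the workload process is
\begin{equation}\label{eq:Q}
Q_t:=X_t+Q_0\vee(-\uX_t),\qquad t\ge0 .
\end{equation}
There are two standing assumptions: \emph{$X_t\to-\infty$ a.s., and $Q_0$ has the stationary law}, so that every $Q_t$ is distributed as $Q_0$. No moment or regularity condition is imposed, and compound Poisson processes are allowed. We write $\uQ_t:=\inf_{s\le t}Q_s$ and $x^+:=x\vee0$, and $e_q$ denotes an independent exponential time of rate $q$.

The main result of Ivanovs and Mandjes \cite[Prop.\ 1]{IM} is a formula for $\e e^{-\theta\uQ_{e_q}}$, restated as Proposition~\ref{prop:main} below. Their derivation is brief because the formula for the Wiener--Hopf factor is imported. That formula carries the difficulty: it is proved by random walk approximation \cite{PR}, by excursion theory \cite{GP,Ber}, by complex analysis \cite{Kuz}, or through convex minorants \cite{GM}.

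The purpose of this note is to show that none of these is needed. The decomposition which \cite{IM} apply to the stationary queue can be applied a second time, to a queue that has already been running for an exponential time. The outcome is a differential equation in $q$, and one integration gives the result. No fact from fluctuation theory is assumed, and time reversal is not used.

Section~2 contains the preliminaries and Section~3 completes the proof of the main result. Section~4, which is not needed for that proof, treats the joint transforms of \cite[Props.\ 2--4]{IM} by the same method.

\section{Preliminaries}
Let $R_t:=X_t-\uX_t$, the workload of a queue that starts empty. Then
\begin{equation}\label{eq:dec}
\uQ_t=(Q_0+\uX_t)^+,\qquad Q_t=R_t+\uQ_t .
\end{equation}
Indeed, if $Q_0+\uX_t>0$ then $Q_s=Q_0+X_s$ for $s\le t$, and otherwise $0\le Q_s\le X_s-\uX_t$ for $s\le t$. This gives the first identity, and the second is then \eqref{eq:Q}.

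Given a time $s$, a tilde marks objects built from the shifted process $\tilde X_t:=X_{s+t}-X_s$. Since $\uX_{s+t}=\uX_s\wedge(X_s+\utX_t)$, we have
\begin{equation}\label{eq:flow}
R_{s+t}=\tilde R_t+(R_s+\utX_t)^+ .
\end{equation}
When the shift is by a finite stopping time $\sigma$, the strong Markov property says that $\tilde X$ is a copy of $X$ independent of the past. By lack of memory, given $\sigma<e_q$, the pair $(\tilde X,e_q-\sigma)$ is then a copy of $(X,e_q)$ independent of the past. This is enough to prove the following classical fact; see \cite{GP} for splitting in general.

\begin{lemma}\label{lem:ind}
For $q>0$ the variables $R_{e_q}$ and $\uX_{e_q}$ are independent.
\end{lemma}
\begin{proof}
Fix $x\ge0$ and let $\sigma:=\inf\{t:X_t<-x\}$. Then $R_\sigma=0$, so $R_{\sigma+t}=\tilde R_t$ by \eqref{eq:flow}. Hence conditioning on $\{\sigma<e_q\}$ leaves the law of $R_{e_q}$ unchanged. Up to a null set this event is $\{\uX_{e_q}<-x\}$, and $x\ge 0$ was arbitrary.
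\end{proof}

The result is expressed through the function defined in \cite{IM} by
\begin{equation}\label{eq:k}
\ok(a,b):=\exp\left(\int_0^\infty\e\big(e^{-t}-e^{-at-bX_t};X_t>0\big)\frac{\D t}{t}\right),\qquad a,b\ge0 .
\end{equation}
Convergence of the integral will come out of the proof. The interpretation of $\ok$ as the Laplace exponent of a ladder process plays no role.

\section{Minimum workload}
The law of $\uQ_{e_q}$ was found in \cite{DKM} for spectrally one-sided input, and in \cite{IM} in general. The first step below is taken from \cite{IM}; the decomposition behind it is given for an arbitrary initial workload in \cite[Thm.\ 3.4]{FLB}. The second step replaces the Wiener--Hopf formula.

\subsection{The transform}
Fix $\theta\ge0$, and for $q>0$ put
\[
m(q):=\e e^{-\theta\uQ_{e_q}},\qquad
F(q):=\e e^{-\theta R_{e_q}}=\int_0^\infty qe^{-qt}\,\e e^{-\theta R_t}\,\D t .
\]
The function $F$ is positive and may be differentiated under the integral sign.

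\medskip\noindent\emph{One period, stationary start.} Since $Q_{e_q}$ is distributed as $Q_0$, Lemma~\ref{lem:ind} and \eqref{eq:dec} give
\begin{equation}\label{eq:one}
\e e^{-\theta Q_0}=F(q)\,m(q).
\end{equation}

\noindent\emph{Two periods, empty start.} In \eqref{eq:flow} take $s=e_q$ and $t=\tilde e_q$, an independent copy of $e_q$. By Lemma~\ref{lem:ind} the three variables on the right are independent. By the same lemma $R_{e_q}+\utX_{\tilde e_q}$ is distributed as $R_{e_q}+\uX_{e_q}=X_{e_q}$. Therefore
\begin{equation}\label{eq:two}
\e e^{-\theta R_{e_q+\tilde e_q}}=F(q)\,\e e^{-\theta X_{e_q}^+}.
\end{equation}
The density of $e_q+\tilde e_q$ is $q^2te^{-qt}=(1-q\,\partial_q)(qe^{-qt})$, so the left side of \eqref{eq:two} equals $F(q)-qF'(q)$.

\medskip\noindent\emph{Integration.} The product $Fm$ is constant by \eqref{eq:one}, and so \eqref{eq:two} becomes
\[
-\frac{m'(q)}{m(q)}=\frac{F'(q)}{F(q)}=\frac1q\,\e\big(1-e^{-\theta X_{e_q}^+}\big)
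=\int_0^\infty e^{-qt}\,\e\big(1-e^{-\theta X_t^+}\big)\,\D t .
\]
As $X_t\to-\infty$, we have $\uQ_t=0$ for all large $t$, whence $m(0+)=1$. Integrating from $0$ to $q$,
\begin{equation}\label{eq:explicit}
\e e^{-\theta\uQ_{e_q}}=\exp\left(-\int_0^\infty(1-e^{-qt})\,\e\big(1-e^{-\theta X_t^+}\big)\frac{\D t}{t}\right).
\end{equation}

It remains to write this in terms of $\ok$. The left side of \eqref{eq:explicit} is at least $\e e^{-\theta Q_0}>0$ and at least $\p(\uQ_{e_q}=0)>0$. So the integral stays finite when $q\to\infty$, and also when $\theta\to\infty$. Since $|e^{-t}-e^{-at-bx}|\le(1-e^{-t})+(1-e^{-at})+(1-e^{-bx})$ for $x>0$, it follows that the integral in \eqref{eq:k} converges absolutely. Multiplying out $(1-e^{-qt})(1-e^{-\theta x})$ in \eqref{eq:explicit} now proves the main result.

\begin{prop}[{\cite[Prop.\ 1]{IM}}]\label{prop:main}
Let $X$ be a L\'evy process drifting to $-\infty$ and let $Q_0$ be stationary. For all $\theta,q\ge0$,
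\begin{equation}\label{eq:main}
\e e^{-\theta\uQ_{e_q}}=\frac{\ok(0,0)}{\ok(0,\theta)}\,\frac{\ok(q,\theta)}{\ok(q,0)} .
\end{equation}
\end{prop}
\noindent For $q=0$ one reads $e_0=\infty$, and both sides equal $1$.

\begin{remark}
Identity \eqref{eq:two} is known. Stated for the running maximum, it is the case of two equal rates in Boxma, Kella and Mandjes \cite[Cor.\ 1]{BKM}; see also \cite[Rem.\ 3]{AI}. Pairing the rise of one exponential period with the fall of the next is an idea already used by Doney \cite{Don}. These works obtain such identities as consequences of the Wiener--Hopf factorization. The observation made here, which I have not seen elsewhere, is that \eqref{eq:two} is a closed differential equation for $F$ and so determines the transform by itself.
\end{remark}

\subsection{The residual busy period}
Let $\tau:=\inf\{t:\uQ_t=0\}$. By right-continuity $\{\tau\le t\}=\{\uQ_t=0\}$. Letting $\theta\to\infty$ in \eqref{eq:explicit} therefore gives
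\begin{equation}\label{eq:busy}
\p(\tau<e_q)=\p(\uQ_{e_q}=0)=\frac{\ok(0,0)}{\ok(q,0)} .
\end{equation}

\section{Joint transforms}
From now on $q>0$, so that $Q_{e_q}$ is defined. With $X_{0-}:=0$, the last time of the minimum is $\uG_t:=\sup\{s\le t:X_s\wedge X_{s-}=\uX_t\}$. The companion of $\ok$ is
\[
\uk(a,b):=\exp\left(\int_0^\infty\e\big(e^{-t}-e^{-at-b|X_t|};X_t\le0\big)\frac{\D t}{t}\right),\qquad a,b\ge0 .
\]
(The exponent in the corresponding display of \cite{IM} has to be read with $|x|$ in place of $x$.) Frullani's integral $\int_0^\infty(e^{-t}-e^{-qt})\,\D t/t=\log q$ gives
\begin{equation}\label{eq:kk}
\ok(q,0)\,\uk(q,0)=q .
\end{equation}

We use one more basic property of L\'evy processes, quasi-left-continuity \cite[Prop.\ I.7]{Ber}: if stopping times $\sigma_n$ increase to a finite limit $\sigma$, then $X_{\sigma_n}\to X_\sigma$ a.s. Applied to the first passage times below $-x+1/n$, it shows that for each $x\ge0$
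\begin{equation}\label{eq:qlc}
\inf\{t:\uX_t\le-x\}=\inf\{t:X_t\le-x\}\quad\text{a.s.}
\end{equation}
By conditioning, $x$ may be random and independent of $X$. In particular $Q_0+X_\tau\le0$ and $R_\tau=0$ a.s.

We now repeat the argument of Sections 2 and 3 with a time coordinate added. Cut the vector $(X_t,t)$ at the minimum into
\[
L_t:=(\uX_t,\uG_t),\qquad H_t:=(R_t,t-\uG_t).
\]
For a shift by $s$ let $W:=H_s+\tilde L_t$, with first coordinate $Y:=R_s+\utX_t$. The time $\uG_{s+t}$ equals $\uG_s$ if $Y>0$, and $s+\utG_t$ if $Y\le0$. Hence \eqref{eq:flow} extends to
\begin{equation}\label{eq:flow2}
H_{s+t}=\tilde H_t+W\ind{Y>0},\qquad L_{s+t}=L_s+W\ind{Y\le0}.
\end{equation}
What comes out is the classical space-time Wiener--Hopf factorization \cite{PR,GP}.

\begin{lemma}\label{lem:WH}
The vectors $L_{e_q}$ and $H_{e_q}$ are independent, and for $a,b\ge0$
\[
\e e^{-a(e_q-\uG_{e_q})-bR_{e_q}}=\frac{\ok(q,0)}{\ok(q+a,b)},\qquad
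\e e^{-a\uG_{e_q}+b\uX_{e_q}}=\frac{\uk(q,0)}{\uk(q+a,b)} .
\]
\end{lemma}
\begin{proof}
Fix $x,u\ge0$ and let $\sigma:=\inf\{t\ge u:X_t\le(-x)\wedge\uX_u\}$. Then $R_\sigma=0$, so $H_{\sigma+t}=\tilde H_t$ by \eqref{eq:flow2}, and $H_{e_q}$ is independent of $\{\sigma<e_q\}$. Almost surely $X$ does not jump at $u$, and then $\uG_t\ge u$ holds exactly when $t\ge u$ and $\inf_{[u,t]}X\le\uX_u$. By \eqref{eq:qlc} for the process shifted by $u$, the event $\{\sigma<e_q\}$ is thus a.s.\ equal to $\{\uX_{e_q}\le-x,\ \uG_{e_q}\ge u\}$. This proves the independence.

Take $s=e_q$ and $t=\tilde e_q$ in \eqref{eq:flow2}. Then $W$ is distributed as $(X_{e_q},e_q)$ and is independent of $(L_{e_q},\tilde H_{\tilde e_q})$. Put $\phi(x,t):=e^{-at-b|x|}$ and $J(q):=\e\phi(H_{e_q})$. As in \eqref{eq:two},
\[
J(q)-qJ'(q)=J(q)\Big(1-\e\big(1-\phi(X_{e_q},e_q);X_{e_q}>0\big)\Big).
\]
Right-continuity at $0$ gives $J(\infty)=1$. Integrating $J'/J$ from $q$ to $\infty$,
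\[
-\log J(q)=\int_0^\infty e^{-qt}\,\e\big(1-\phi(X_t,t);X_t>0\big)\frac{\D t}{t},
\]
which is the first formula. Replacing $H$ by $L$ and `$>0$' by `$\le0$' gives the second.
\end{proof}

The proof also shows that $0<\uk(q,b)<\infty$ for $q>0$. By monotone convergence, $\uk(q,b)\to\uk(0,b)\in[0,\infty)$ and $\ok(q,b)\to\ok(0,b)$ as $q\downarrow0$.

\subsection{The busy period outlasts $e_q$}
\begin{prop}[{\cite[Prop.\ 2]{IM}}]
Under the standing assumptions, for $q>0$ and $\theta,\alpha,\beta,\gamma\ge0$,
\[
\e\Big(e^{-\theta\uQ_{e_q}-\alpha Q_{e_q}-\beta\uG_{e_q}-\gamma(e_q-\uG_{e_q})};\tau>e_q\Big)
=\frac{q}{q+\beta}\,\frac{\ok(0,0)}{\ok(q+\gamma,\alpha)}\left(\frac{\ok(q+\beta,\theta+\alpha)}{\ok(0,\theta+\alpha)}-1\right).
\]
\end{prop}
\begin{proof}
Let $\xi_t:=e^{-(\theta+\alpha)\uQ_t}\ind{\uQ_t>0}$, a function of $Q_0$ and $\uX_t$, and put $c:=\ok(q,0)\,\e(\xi_{e_q}e^{-\beta\uG_{e_q}})$. By \eqref{eq:dec} and Lemma~\ref{lem:WH} the left side equals $c/\ok(q+\gamma,\alpha)$. The same lemma, followed by \eqref{eq:main} and \eqref{eq:busy} at rate $q+\beta$, determines $c$:
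\[
\frac{c}{\ok(q+\beta,0)}=\e\big(\xi_{e_q}e^{-\beta e_q}\big)=\frac{q}{q+\beta}\,\e\xi_{e_{q+\beta}}
=\frac{q}{q+\beta}\,\frac{\ok(0,0)}{\ok(q+\beta,0)}\left(\frac{\ok(q+\beta,\theta+\alpha)}{\ok(0,\theta+\alpha)}-1\right).\qedhere
\]
\end{proof}

\subsection{The busy period ends before $e_q$}
On $\{\tau<e_q\}$ the unused capacities at times $e_q$ and $\tau$ are $U_{e_q}:=-(Q_0+\uX_{e_q})$ and $D:=-(Q_0+X_\tau)$. In \cite{IM} the next formula is obtained on the imaginary axis and continued analytically. Two periods with different rates give it directly.

\begin{prop}[{\cite[Prop.\ 3]{IM}}]\label{prop:U}
Under the standing assumptions, for $q>0$ and $\theta\ge0$,
\[
\e\big(e^{-\theta U_{e_q}};\tau<e_q\big)=\frac{\ok(0,0)}{\ok(q,0)}\left(1-\frac{\uk(0,\theta)}{\uk(q,\theta)}\right).
\]
\end{prop}
\begin{proof}
Let $K(q):=\e e^{\theta\uX_{e_q}}$. Lemma~\ref{lem:WH} and \eqref{eq:kk} give $q/K(q)=\ok(q,0)\uk(q,\theta)$. For $0<p<q$ take $s=e_p$ and $t=\tilde e_q$ in the identity $\uX_{s+t}=\uX_s+(Y\wedge0)$. The two terms are independent by Lemma~\ref{lem:ind}, and $e_p+\tilde e_q$ has density $pq(e^{-pt}-e^{-qt})/(q-p)$. Hence
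\[
\e e^{\theta(Y\wedge0)}=\frac{qK(p)-pK(q)}{(q-p)K(p)}
=\frac{q}{q-p}\left(1-\frac{\ok(p,0)\uk(p,\theta)}{\ok(q,0)\uk(q,\theta)}\right).
\]
Let $p\downarrow0$. By \eqref{eq:one} and $m(0+)=1$, the variable $R_{e_p}$ converges in law to $Q_0$, so $Y$ converges in law to $Q_0+\uX_{e_q}$. The left side therefore tends to $\p(\tau>e_q)+\e(e^{-\theta U_{e_q}};\tau<e_q)$, and \eqref{eq:busy} finishes the proof.
\end{proof}

The last formula follows by restarting at $\tau$, as in \cite{IM}.

\begin{prop}[{\cite[Prop.\ 4]{IM}}]
Under the standing assumptions, for $q>0$ and $\alpha,\beta,\gamma,u,v,w\ge0$,
\begin{multline*}
\e\Big(e^{-\alpha D-\beta U_{e_q}-\gamma Q_{e_q}-u\tau-v(\uG_{e_q}-\tau)-w(e_q-\uG_{e_q})};\tau<e_q\Big)\\
=\frac{q}{q+u}\,\frac{\ok(0,0)\big(\uk(q+u,\alpha+\beta)-\uk(0,\alpha+\beta)\big)}{\ok(q+w,\gamma)\,\uk(q+v,\beta)} .
\end{multline*}
\end{prop}
\begin{proof}
Shift by $\tau$ and write $T:=e_q-\tau$. Since $R_\tau=0$, on $\{\tau<e_q\}$ we have
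\[
U_{e_q}=D-\utX_T,\qquad \uG_{e_q}-\tau=\utG_T,\qquad (Q_{e_q},e_q-\uG_{e_q})=\tilde H_T .
\]
By the strong Markov property and Lemma~\ref{lem:WH}, the required transform equals
\[
\e e^{-(q+u)\tau-(\alpha+\beta)D}\;\frac{\uk(q,0)}{\uk(q+v,\beta)}\,\frac{\ok(q,0)}{\ok(q+w,\gamma)} .
\]
The case $\beta=\theta$, $\alpha=\gamma=u=v=w=0$ is Proposition~\ref{prop:U}. Comparing the two and using \eqref{eq:kk},
\[
\e e^{-q\tau-\theta D}=\frac{\ok(0,0)}{q}\big(\uk(q,\theta)-\uk(0,\theta)\big).
\]
Insert this with $(q+u,\alpha+\beta)$ in place of $(q,\theta)$, and apply \eqref{eq:kk} once more.
\end{proof}

\end{document}
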